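# Policy Evaluation in Low-Rank Bandits Below the Matrix Completion Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy evaluation in contextual bandits whose $m\times n$ reward matrix is unknown, of low rank and well conditioned. Existing guarantees that exploit this structure need a log of $T\gtrsim m+n$ samples, enough to estimate the matrix. We show that evaluation does not require this. For every deterministic target policy, we determine the minimax error on both sides of a threshold $T\asymp\sqrt{mn}$, up to constants above it and up to logarithms below it. For a policy that spreads the contexts evenly over $k$ arms, the sample complexity at accuracy $\varepsilon$ is, up to logarithms,
$$\frac{n}{k\varepsilon^2}+\min\Big\{\frac{\sqrt{nk}}{\varepsilon^2},\ \sqrt{mn}\Big\},$$
whereas importance sampling needs $n/\varepsilon^2$. For $k=n$, the squared error drops from $n/T$ to the dimension-free rate $1/T$ at the threshold, even if almost all contexts are still unobserved. For $k=n^{1/3}$, about $n^{2/3}/\varepsilon^2$ samples suffice even if no context ever appears twice. Our estimators run in polynomial time.

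## 1. Introduction

Policy evaluation (PE) asks for the value of a target policy, given data logged under another policy. Its main obstacle in applications such as recommendation is the number $n$ of arms. A log that explores all arms agrees with a deterministic target about once in $n$ rounds, so inverse propensity scoring (IPS) has squared error of order $n/T$. Without assumptions on the rewards, this cannot be improved (Wang et al., 2017).

Jedra, Réveillard, Stojanovic and Proutiere (2024) asked how much is gained when the reward matrix, with one row for each of $m$ contexts, has low rank. For homogeneous instances with $m\asymp n$, they showed that the worst target policy needs about $(m+n)/\varepsilon^2$ samples. At a constant noise level, IPS already achieves this order. Their instance-dependent bound can be smaller, but its remainder term exceeds the number of entries of the matrix. Two questions therefore remain. Which policies does low rank help to evaluate? And does it help when $T\ll m$, so that most contexts are absent from the log and the matrix cannot be learned?

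We answer both questions, working with the homogeneous model of Jedra et al. at an arbitrary aspect ratio. Let $p_1\ge\dots\ge p_n$ be the probabilities with which the target plays the arms, averaged over contexts. Our contributions are the following.

*(a) Evaluation above the threshold.* We devise OS-PE (One-Sided PE), which only needs a rough estimate of one singular subspace. For $m\ge n$ and $T\ge C\sqrt{mn}$, its squared error is $O(np_1/T)$. More precisely, it is minimax optimal up to a constant for each target policy, randomized or not. If no arm is played with probability more than $O(1/n)$, the error is $O(T^{-1/2})$, as if the log had been collected on-policy.

*(b) Evaluation below the threshold.* We devise AG-PE (AGgregated PE), whose guarantee does not involve $m$. For every deterministic target, its squared error is at most $(np_1+\sqrt n\,\max_k k^{3/2}p_k)/T$, up to logarithms. This improves on IPS by a factor as large as $n^{1/3}$, without features and without repeated contexts.

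*(c) Lower bounds for each policy.* We prove matching lower bounds on both sides of the threshold. For a target that uses $k$ arms evenly, the minimax squared error is as follows, capped at a constant and up to logarithms in the first column.

| Arms used | $T\le c\sqrt{mn}$ | $T\ge C\sqrt{mn}$ |
|---|---|---|
| $1$ | $n/T$ | $n/T$ |
| $n^{1/3}$ | $n^{2/3}/T$ | $n^{2/3}/T$ |
| $n$ | $n/T$ | $1/T$ |
| general $k$ | $(n/k+\sqrt{nk})/T$ | $n/(kT)$ |

Thus multiplying the sample size by a constant can divide the optimal squared error by a factor of order $n$.

**Notation.** We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{2\to\infty}$ for the operator norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. We set $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|X\|_{\infty\to1}=\max x^\top Xx'$ over sign vectors $x,x'$. The constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameters $r,a,\eta,\sigma$ of Section 3.

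## 2. Related Work

**Policy evaluation.** Minimax rates without structure were obtained by Wang et al. (2017) and Ma et al. (2022). Saito and Joachims (2022) reduce the dependence on the number of arms using known action embeddings, and Cief et al. (2023) propose learning the embeddings. For low-rank rewards, the closest works are Jedra et al. (2024) and Xi et al. (2023). The finite-sample bound of the latter contains a term of order $\sqrt{(m+n)/T}$ and a distribution-shift term that does not vanish with $T$. Kong et al. (2020) show that the optimal value can be estimated with fewer samples than learning requires, in a different model with observed Gaussian features.

**Linear forms in matrix completion.** A policy value is a linear form of the reward matrix. Inference on entries and linear forms has been developed by Chen et al. (2019), Xia and Yuan (2021), Chernozhukov et al. (2023) and Ma et al. (2023), and applied to matching policies by Duan et al. (2025). These works give limit distributions, which we do not. They start from a consistent estimate of the matrix, and so require at least $m\vee n$ samples. Our focus is the range below that.

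**One-sided subspace recovery.** It is known that the shorter singular subspace of an unbalanced matrix can be recovered from roughly $\sqrt{mn}$ entries. See Florescu and Perkins (2016), Cai et al. (2021) and Stephan and Zhu (2024), as well as Cao et al. (2023) and Zhang et al. (2026) for related sampling models. Section 4 proves the version we need, and we claim no novelty for that phenomenon. A policy value also depends on the other singular subspace, which cannot be recovered. Our results concern how well the value can be estimated nonetheless.

## 3. Model and Learning Objective

The log consists of $T$ i.i.d. triples $(i_t,j_t,y_t)$. The pair $(i_t,j_t)\in[m]\times[n]$ has a known distribution $\omega_{ij}=\rho_i\pi^b(j|i)$. The reward is $y_t=M_{i_tj_t}+\xi_t$, with independent centered $\sigma$-subgaussian noise, $\sigma>0$. We assume that $\omega$ is homogeneous:
$$\eta\le mn\,\omega_{ij}\le1/\eta\quad\text{for all }i,j.$$
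In particular $\eta\le m\rho_i\le1/\eta$. The reward matrix belongs to
$$\mathcal M=\{M:\ \operatorname{rank}M=r,\ \|M\|_{\max}\le1,\ \sigma_r(M)\ge a\sqrt{mn}\},$$
where $r$ is known. If $M=U\Sigma V^\top$ is its SVD, then $U=MV\Sigma^{-1}$ and $V=M^\top U\Sigma^{-1}$, so
$$\|U\|_{2\to\infty}\le\frac1{a\sqrt m},\qquad\|V\|_{2\to\infty}\le\frac1{a\sqrt n}.\tag{1}$$
Conversely, a rank-$r$ matrix with $\|M\|_{\max}=1$, incoherence $\mu$ and condition number $\kappa$, as defined by Jedra et al., lies in $\mathcal M$ for $a=1/(\mu^2\kappa r)$.

For a target policy $\pi$, put $W_{ij}=\rho_i\pi(j|i)$. Its value is $v^\pi=\langle W,M\rangle$. The *exposure* of arm $j$ is $p_j=\sum_iW_{ij}$, and we label the arms so that $p_1\ge\dots\ge p_n$.

**Definition 3.1.** The minimax error $\varepsilon^\star(\pi,T)$ is the infimum of the $\varepsilon$ for which some estimator satisfies $\mathbb P(|\hat v-v^\pi|\le\varepsilon)\ge3/4$ for every $M\in\mathcal M$ and every admissible noise law.

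Taking a median of independent runs raises the confidence to $1-\delta$, at the cost of a factor $O(\log(1/\delta))$ in the sample size.

Our algorithms split the log into at most eight batches of equal size $N\asymp T$. From batch $h$ we form
$$Y_h=\frac1N\sum_{t\in\text{batch }h}\frac{y_t}{\omega_{i_tj_t}}e_{i_t}e_{j_t}^\top,\qquad Z_h=Y_h-M.$$
The matrices $Z_h$ are independent and centered. Put $s^2=(1+\sigma^2)mn/(\eta N)\asymp mn/T$. For deterministic $H,H_1,H_2$,
$$\mathbb E\langle H,Z_h\rangle^2\le s^2\|H\|_F^2,\qquad\mathbb E\|H_1^\top Z_hH_2\|_F^2\le s^2\|H_1\|_F^2\|H_2\|_F^2.\tag{2}$$
The first inequality bounds the variance of an i.i.d. average, and the second follows by summing over entries. Since $\|W\|_F^2\le\sum_i\rho_i^2\lesssim1/m$, the IPS estimator $\langle W,Y_1\rangle$ has variance $O(n/T)$.

## 4. One-Sided Subspace Recovery

In Sections 4 and 5 we assume $m\ge n$. Let $\widehat X$ be the Frobenius projection of $Y_1^\top Y_2/m$ onto the convex set
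$$\mathcal K=\{X\in\mathbb R^{n\times n}:\ X\succeq0,\ X_{jj}\le1\text{ for all }j\}.$$
Let $B\in\mathbb R^{n\times r}$ contain its $r$ leading orthonormal eigenvectors.

**Proposition 4.1.** *If $T\ge C\sqrt{mn}$, then $\sigma_r(V^\top B)\ge1/2$ with probability at least $0.99$.*

The proof, in Appendix A, uses Grothendieck's inequality in the manner of Guédon and Vershynin (2016).

## 5. Reduction to an Exact Factorization

Jedra et al. linearize the model around estimates of both singular subspaces, which leaves a misspecification quadratic in the subspace error. Here that error is of constant order, so we need an identity without a remainder. When $\sigma_r(V^\top B)\ge1/2$, we have
$$M=FR^\top,\qquad F=MB,\quad R=V(B^\top V)^{-1}.\tag{3}$$
It follows that $M=(MB)(A^\top MB)^{-1}(A^\top M)$ for any $A\in\mathbb R^{m\times r}$ that makes the middle factor invertible. This is the generalized Nyström formula (Clarkson and Woodruff, 2009; Nakatsukasa, 2020). We estimate each factor from its own batch:
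$$A=Y_3B,\qquad\widehat K=A^\top Y_4B,\qquad\widehat M=(Y_5B)\,\widehat K^{-1}(A^\top Y_6).$$
We set $\widehat M=0$ if $\widehat K$ is singular.

Define
$$\tau=1\wedge(T/m).$$
This is the order of the fraction of contexts present in the log. If $T\ge C\sqrt{mn}$ with $C\ge1$, then $T\tau\ge Cn$.

**Proposition 5.1.** *Let $T\ge C\sqrt{mn}$. There is an event of probability at least $0.96$, determined by batches 1–4, on which every fixed $H$ satisfies*
$$\mathbb E\big[\langle H,\widehat M-M\rangle^2\,\big|\,\text{batches 1–4}\big]\lesssim\frac{mn}T\Big(\|HV\|_F^2+\frac{\|F^\top H\|_F^2}{mn\,\tau}+\frac{\|H\|_F^2}{T\tau}\Big).\tag{4}$$

The proof is in Appendix B. When $T\ll m$, most rows of $\widehat M$ are zero, so it is a poor estimate of $M$. Inequality (4) says that its errors nevertheless cancel in linear forms.

## 6. Policy Evaluation

### 6.1 Algorithm via the Two-Phase Approach

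For $m\ge n$, the rate above the threshold is governed by
$$\Gamma=\max_{\theta\in[0,1]^m}\frac{\|W^\top\theta\|_2^2}{\tau+\|\theta\|_2^2/m}.$$
It satisfies
$$\frac1{2n}\le\frac{\|p\|_2^2}2\le\Gamma\le\min\Big\{\frac{\|p\|_2^2}\tau,\ \frac{p_1}\eta\Big\}.\tag{5}$$
The lower bound comes from $\theta=\mathbf 1$. The upper bounds follow from $0\le(W^\top\theta)_j\le p_j$ and $(W^\top\theta)_j^2\le p_j\sum_iW_{ij}\theta_i^2$.

If $\rho$ is uniform and $\pi$ is deterministic, we may average $\theta$ over the contexts sent to each arm. The ratio is then linear-fractional in the squared averages, and
$$\Gamma=\max_k\frac{p_1^2+\dots+p_k^2}{\tau+p_1+\dots+p_k}.$$

The bound (4) for the plug-in estimator $\langle W,\widehat M\rangle$ loses a factor $1/\tau$ in its second term. We remove this loss by estimating a suitable part of $W$ with IPS. The next lemma supplies a subspace of dimension at most $2n$ in which to look for that part.

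**Lemma 6.1.** *There is a diagonal matrix $D\succeq0$ such that $\operatorname{tr}D\le\Gamma\tau$ and $WW^\top\preceq\Lambda:=(\Gamma/m)I+D$. Let $\Pi$ be the orthogonal projector onto the span of the columns of $W$ and $\Lambda^{-1}W$. Then*
$$\|W^\top u\|_2^2\le\Gamma\big(\tau+\|\Pi u\|_2^2/m\big)\quad\text{for all }u\in[-1,1]^m.$$

Both $\Gamma$ and $D$ are obtained from $W$ by semidefinite programming.

**Algorithm 1 (OS-PE).**

*Phase 1: subspace recovery.* Compute $B$ from batches 1 and 2.

*Phase 2: evaluation.* Compute $\widehat M$ from batches 3–6. Set $\widehat F=Y_7B$ and
$$\widehat H=\operatorname*{argmin}_{H:\ \Pi H=H}\ \|H\|_F^2+\frac{\|\widehat F^\top(W-H)\|_F^2}{mn\,\tau}.$$

*Output:* $\hat v=\langle\widehat H,Y_8\rangle+\langle W-\widehat H,\widehat M\rangle$.

The output has the form of a doubly robust estimator (Dudík et al., 2011), with weights chosen by approximate balancing as in Athey et al. (2018).

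When $m<n$, the log may miss most arms. The rate for a deterministic target is then
$$\Psi=\Big(\sum_{j\le k_0}p_j\Big)^2+\frac nT\sum_{j>k_0}p_j^2,\qquad k_0=\lfloor n/T\rfloor.$$

**Theorem 6.2.** *Let $T\ge C\sqrt{mn}$.*

*(i) If $m\ge n$, then for every policy $\pi$, OS-PE satisfies $(\hat v-v^\pi)^2\lesssim n\Gamma/T$ with probability at least $3/4$.*

*(ii) If $m<n$ and $\pi$ is deterministic, construct $\widehat M$ with the roles of rows and columns exchanged. Then $\hat v=\sum_i\sum_{j>k_0}W_{ij}\widehat M_{ij}$ satisfies $(\hat v-v^\pi)^2\lesssim\Psi$ with probability at least $3/4$.*

Lemma 6.1 and Theorem 6.2 are proved in Appendix C.

### 6.2 Algorithm via Context Aggregation

Below the threshold, contexts repeat too rarely for Section 4 to apply. However, a deterministic target sorts the contexts into groups according to the arm it assigns them, and these groups do repeat. Averaging the rows of $M$ within groups gives a smaller matrix, whose row space lies in the range of $V$. This matrix may be badly conditioned. We therefore estimate only its strong directions, and use (1) to show that the weak ones contribute little to the value.

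**Algorithm 2 (AG-PE).** Use three batches. For $1\le l\le\lceil2\log_2n\rceil$, treat each nonempty class $S=\{j:2^{-l}<p_j\le2^{1-l}\}$ as follows, with $k=|S|$ and $q=\min_{j\in S}p_j$.

1. If $k^2q^2\le q(n+\sqrt{nk^3})/T$, set $\hat v_S=0$ and go to the next class.
2. For $X\in\mathbb R^{m\times n}$, let $\bar X\in\mathbb R^{S\times n}$ have rows $\bar X_{j,:}=\sum_i(W_{ij}/p_j)X_{i,:}$.
3. Let $P$ project onto the $r\wedge k$ eigenvectors of $\frac12(\bar Y_1\bar Y_2^\top+\bar Y_2\bar Y_1^\top)$ with the largest eigenvalues.
4. Set $\hat v_S=\sum_{j\in S}p_j(P\bar Y_3)_{jj}$.

*Output:* $\hat v=\sum_S\hat v_S+\langle W_0,Y_3\rangle$, where $W_0$ keeps the columns of $W$ that belong to no class and is zero elsewhere.

The rate of this algorithm is
$$\Phi=\frac1T+\max_{k\in[n]}\ \min\Big\{k^2p_k^2,\ \frac{p_k\,(n+\sqrt{nk^3})}T\Big\}.$$

**Theorem 6.3.** *For all $m,n$, all $T\ge3$ and every deterministic $\pi$, AG-PE satisfies*
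$$\mathbb E(\hat v-v^\pi)^2\lesssim\Phi\log^5(enT).$$

The proof is in Appendix D. The quantity $\max_kk^{3/2}p_k$ is the weak $\ell_{2/3}$ quasi-norm of $p$. The same exponent governs instance-optimal identity testing (Valiant and Valiant, 2017).

### 6.3 Sample Complexity Lower Bounds

The next theorem shows that these rates are optimal for each target separately.

**Theorem 6.4.** *Assume $a\le1/(8r)$ and $m\wedge n\ge800r^2$. The following bounds hold even if the noise is known to be $\mathcal N(0,\sigma^2)$.*

*(i) If $T\ge\sqrt{mn}$ and $m\ge n$, then $\varepsilon^\star(\pi,T)^2\gtrsim n\Gamma/T$ for every $\pi$.*

*(ii) If $T\ge\sqrt{mn}$ and $m<n$, then $\varepsilon^\star(\pi,T)^2\gtrsim\Psi$ for every $\pi$.*

*(iii) If $T\le c\sqrt{mn}$, then $\varepsilon^\star(\pi,T)^2\gtrsim\Phi$ for every deterministic $\pi$.*

The proof is in Appendix E. The jump at the threshold comes from a prior under which each context is slightly correlated with the arm that $\pi$ assigns to it. This correlation shifts the value, and below the threshold it cannot be detected.

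Call a deterministic policy *$k$-flat* if it uses exactly $k$ arms, each with exposure in $[1/(2k),2/k]$.

**Corollary 6.5.** *Under the assumptions of Theorem 6.4, let $\pi$ be $k$-flat and $\varepsilon\le c$. Up to a factor $O(\log^5(en/\varepsilon))$, the least $T$ with $\varepsilon^\star(\pi,T)\le\varepsilon$ is*
$$\frac n{k\varepsilon^2}+\min\Big\{\frac{\sqrt{nk}}{\varepsilon^2},\ \sqrt{mn}\Big\}.$$

*Proof.* Here $\Gamma\asymp1/k$ by (5), while $\Psi\asymp1\wedge\frac n{kT}$ and $\Phi\asymp1\wedge\frac{n/k+\sqrt{nk}}T$. For the upper bound, use the better of Theorems 6.2 and 6.3.

Conversely, suppose $\varepsilon^\star(\pi,T)\le\varepsilon$. If $T\le c\sqrt{mn}$, then Theorem 6.4(iii) gives $T\gtrsim(n/k+\sqrt{nk})/\varepsilon^2$. Otherwise $T\gtrsim\sqrt{mn}$. Since $\varepsilon^\star$ is nonincreasing in $T$, part (i) or (ii) at sample size $\lceil T/c\rceil$ also gives $T\gtrsim n/(k\varepsilon^2)$. ∎

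## 7. Conclusion

Low rank can help policy evaluation long before the reward matrix can be learned. For a deterministic target, the size of the gain is determined by how the target distributes its exposure over the arms, and it can change abruptly at $T\asymp\sqrt{mn}$.

We treated the rank, the conditioning and the noise level as constants, and assumed a known homogeneous logging distribution. Within this model, it remains open to remove the logarithms in Theorem 6.3, to locate the threshold beyond constant factors, and to characterize randomized targets when $T\lesssim\sqrt{mn}$ or $m<n$.

## Appendix A. Proof of Proposition 4.1

Let $G=Y_1^\top Y_2/m$ and $X^\star=M^\top M/m\in\mathcal K$. The optimality condition of the projection and Grothendieck's inequality, whose constant is less than 2, give
$$\|\widehat X-X^\star\|_F^2\le\langle G-X^\star,\widehat X-X^\star\rangle\le4\|G-X^\star\|_{\infty\to1}.\tag{6}$$
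Moreover, $m(G-X^\star)=Y_1^\top Z_2+Z_1^\top M$.

Fix $M'\in\mathbb R^{m\times n}$, and let $c_t=y_t/(N\omega_{i_tj_t})$ for $t$ in batch $h$. Let $\epsilon_t$ be independent fair signs. Symmetrization and the maximal inequality for $4^n$ Rademacher sums yield
$$\begin{aligned}
\mathbb E\|M'^\top Z_h\|_{\infty\to1}&\le2\,\mathbb E\max_{x,x'\in\{\pm1\}^n}\sum_t\epsilon_tc_t(M'x)_{i_t}x'_{j_t}\\
&\le4\sqrt n\Big(\mathbb E\sum_tc_t^2\|M'_{i_t,:}\|_1^2\Big)^{1/2}\le4sn\Big(\sum_i\|M'_{i,:}\|_1^2\Big)^{1/2}.
\end{aligned}$$

We apply this with $M'=M$ and, conditionally on batch 1, with $M'=Y_1$. Each row of $M$ has $\ell_1$ norm at most $n$. Row $i$ of $Y_1$ has $\ell_1$ norm at most $\sum_t|c_t|\mathbf 1\{i_t=i\}$, which has mean $O(n)$ and variance at most $s^2n$. By (6),
$$\frac{\mathbb E\|\widehat X-X^\star\|_F^2}{n^2}\lesssim\frac{sn\sqrt{m(n^2+s^2n)}}{mn^2}\lesssim\sqrt{\frac nT}+\frac{\sqrt{mn}}T.\tag{7}$$

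Let $P_\perp=I-BB^\top$. Weyl's inequality gives $\|P_\perp\widehat X\|_{\rm op}=\lambda_{r+1}(\widehat X)\le\|\widehat X-X^\star\|_F$. Since $\lambda_r(X^\star)\ge a^2n$,
$$a^2n\|P_\perp V\|_{\rm op}\le\|P_\perp X^\star\|_{\rm op}\le2\|\widehat X-X^\star\|_F.$$
For $C$ large, (7) and Markov's inequality give $\|P_\perp V\|_{\rm op}^2\le3/4$ with probability at least $0.99$. The claim follows from $\sigma_r(V^\top B)^2=1-\|P_\perp V\|_{\rm op}^2$. ∎

## Appendix B. Proof of Proposition 5.1

Condition on a matrix $B$ that satisfies the conclusion of Proposition 4.1. Then
$$\sigma_r(F)\ge a\sqrt{mn}/2,\qquad\|F\|_F^2\le mn,\qquad\|R\|_{\rm op}\le2,\qquad\|HR\|_F\le2\|HV\|_F.$$

*Step 1: the middle factor.* Put $K=A^\top F$. We have $A=F+Z_3B$, $K-F^\top F=B^\top Z_3^\top F$ and $\widehat K-K=A^\top Z_4B$. By (2) and three applications of Markov's inequality, with conditional probability at least $0.97$,
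$$\|A\|_F^2\lesssim mn+s^2m\lesssim\frac{mn}\tau,\qquad\|K-F^\top F\|_F^2\lesssim\frac{(mn)^2}T,\qquad\|\widehat K-K\|_F^2\lesssim\frac{(mn)^2}{T\tau}.$$
We work on this event. Since $T\ge T\tau\ge Cn$, for $C$ large the matrix $\widehat K$ is invertible and $\|\widehat K^{-1}\|_{\rm op}\lesssim1/(mn)$. Define $J=\widehat K^{-1}K$ and $L^\top=\widehat K^{-1}A^\top$. Then
$$\|J-I\|_F^2\lesssim\frac1{T\tau},\qquad s^2\|L\|_F^2\lesssim\frac1{T\tau}.$$

*Step 2: error decomposition.* By (3), $A^\top M=KR^\top$. Hence $\widehat M=(F+Z_5B)(JR^\top+L^\top Z_6)$, and
$$\widehat M-M=F(J-I)R^\top+Z_5BJR^\top+FL^\top Z_6+Z_5BL^\top Z_6.$$
Take expectations over batches 5 and 6. Cauchy–Schwarz for the first term, and (2) for the others, give
$$\begin{aligned}
\langle H,F(J-I)R^\top\rangle^2&\le4\|F^\top H\|_F^2\|J-I\|_F^2\lesssim\|F^\top H\|_F^2/(T\tau),\\
\mathbb E\langle H,Z_5BJR^\top\rangle^2&\le s^2\|HRJ^\top\|_F^2\lesssim s^2\|HV\|_F^2,\\
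\mathbb E\langle H,FL^\top Z_6\rangle^2&\le s^2\|LF^\top H\|_F^2\lesssim\|F^\top H\|_F^2/(T\tau),\\
\mathbb E\langle H,Z_5BL^\top Z_6\rangle^2&\le s^2\,\mathbb E\|HZ_6^\top L\|_F^2\lesssim s^2\|H\|_F^2/(T\tau).
\end{aligned}$$
Adding these bounds proves (4). ∎

## Appendix C. Proofs for Section 6.1

### C.1 Proof of Lemma 6.1

Consider the semidefinite program
$$\max\big\{\langle WW^\top-(\Gamma/m)I,\ X\rangle:\ X\succeq0,\ X_{ii}\le1\text{ for all }i\big\}.$$
For feasible $X$, put $\theta_i=\sqrt{X_{ii}}$. The entries of $WW^\top$ are nonnegative and $X_{ii'}\le\theta_i\theta_{i'}$. The objective is therefore at most $\|W^\top\theta\|_2^2-\Gamma\|\theta\|_2^2/m\le\Gamma\tau$.

The program is strictly feasible, so its dual attains the same value. The dual minimizes $\operatorname{tr}D$ over diagonal $D\succeq0$ with $D\succeq WW^\top-(\Gamma/m)I$. This proves the first claim. Since $X=\theta\theta^\top$ is feasible, the relaxation is exact, and $\Gamma$ can be found by bisection.

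Now let $u\in[-1,1]^m$, $g=W^\top u$ and $z=\Lambda^{-1}Wg$. Then $\Pi z=z$. Also $z^\top\Lambda z\le\|g\|_2^2$, because $WW^\top\preceq\Lambda$. By Cauchy–Schwarz,
$$\|g\|_2^2=z^\top\Lambda u=\frac\Gamma mz^\top\Pi u+z^\top Du\le\|g\|_2\Big(\frac\Gamma m\|\Pi u\|_2^2+u^\top Du\Big)^{1/2}.$$
The second claim follows from $u^\top Du\le\operatorname{tr}D\le\Gamma\tau$. ∎

### C.2 Proof of Theorem 6.2(i)

By (1) and $T\tau\ge n$,
$$\|WV\|_F^2+\frac{\|W\|_F^2}{T\tau}\lesssim\frac1n\sum_i\rho_i^2\lesssim\frac1{mn}.\tag{8}$$
Let $\widehat Q(H)$ be the objective in Algorithm 1, and let $Q(H)$ be the same objective with $F$ in place of $\widehat F$. All minima below are over $H=\Pi H$.

*Step 1: the two objectives are comparable.* For every $H=\Pi H$,
$$\|(\widehat F-F)^\top(W-H)\|_F^2\le2\|W^\top Z_7B\|_F^2+2\|\Pi Z_7B\|_F^2\,\|H\|_F^2.$$
By (2), $\mathbb E\|W^\top Z_7B\|_F^2\le s^2r\|W\|_F^2$ and $\mathbb E\|\Pi Z_7B\|_F^2\le2s^2rn$. Also $s^2/(mn\tau)\lesssim1/(T\tau)\le1/n$. Thus, with probability at least $0.98$, simultaneously for all $H=\Pi H$,
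$$\frac{\|(\widehat F-F)^\top(W-H)\|_F^2}{mn\,\tau}\lesssim\frac1{mn}+\|H\|_F^2.$$
On this event, $Q\lesssim\widehat Q+1/(mn)$ and $\widehat Q\lesssim Q+1/(mn)$. Hence
$$Q(\widehat H)\lesssim\min Q+1/(mn).\tag{9}$$

*Step 2: the minimum of $Q$.* We have $\|F^\top X\|_F^2\le mn\|U^\top X\|_F^2$ for every $X$. Solving a ridge regression for each column of $H$ gives
$$\begin{aligned}
\min Q&\le\min_H\big\{\|H\|_F^2+\tau^{-1}\|U^\top(W-H)\|_F^2\big\}\\
&=\operatorname{tr}\big[W^\top U(\tau I+U^\top\Pi U)^{-1}U^\top W\big]=\sum_{l=1}^r\frac{\|W^\top x_l\|_2^2}{\tau+\|\Pi x_l\|_2^2}.
\end{aligned}$$
Here $x_1,\dots,x_r$ are the images under $U$ of an orthonormal eigenbasis of $U^\top\Pi U$. By (1), $a\sqrt m\,x_l\in[-1,1]^m$. Lemma 6.1 and $a\le1$ bound each term by $\Gamma/(a^2m)$. So $\min Q\lesssim\Gamma/m$.

*Step 3: conclusion.* We have
$$\hat v-v^\pi=\langle\widehat H,Z_8\rangle+\langle W-\widehat H,\widehat M-M\rangle.$$
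Condition on batches 1–4 and 7, and suppose the events of Proposition 5.1 and Step 1 hold. Then (2), (4), (8), (9) and (5) bound the conditional mean squared error by a constant times
$$\frac{mn}T\Big(Q(\widehat H)+\frac1{mn}\Big)\lesssim\frac{n\Gamma+1}T\lesssim\frac{n\Gamma}T.$$
Markov's inequality completes the proof, with total failure probability at most $0.07$. ∎

### C.3 Proof of Theorem 6.2(ii)

Let $H$ be $W$ with its first $k_0$ columns set to zero. Then $|\langle W-H,M\rangle|\le\sum_{j\le k_0}p_j$. Put $\tau'=1\wedge(T/n)$, and note that $T\tau'\ge m$ and $n\tau'\ge m$. Proposition 5.1 applied to $M^\top$, followed by Markov's inequality, gives with probability at least $3/4$
$$\langle H,\widehat M-M\rangle^2\lesssim\frac{mn}T\Big(\|U^\top H\|_F^2+\frac{\|HV\|_F^2}{\tau'}+\frac{\|H\|_F^2}{T\tau'}\Big).$$

Write $\gamma^2=\sum_{j>k_0}p_j^2$. Since $H$ is nonnegative, $\|H\|_F^2\le\gamma^2$. By (1), $\|U^\top H\|_F^2\lesssim\gamma^2/m$. Each row of $H$ has at most one nonzero entry, so (1) also gives $\|HV\|_F^2\lesssim\gamma^2/n$. All three terms in parentheses are therefore $O(\gamma^2/m)$. ∎

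## Appendix D. Proof of Theorem 6.3

We use the following consequence of Theorem I of Tropp (2016). Let $X_t$ be independent random $d_1\times d_2$ matrices, and put $\nu=\|\sum_t\mathbb EX_tX_t^\top\|_{\rm op}\vee\|\sum_t\mathbb EX_t^\top X_t\|_{\rm op}$. Then
$$\mathbb E\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|_{\rm op}\lesssim\sqrt{\nu\log(d_1+d_2)}+\log(d_1+d_2)\big(\mathbb E\max_t\|X_t\|_{\rm op}^2\big)^{1/2}.\tag{10}$$

Put $\ell=\log(enT)$. The arms that belong to no class have total exposure at most $1/n$. Thus $\|W_0\|_F^2\lesssim1/(mn)$, and $\langle W_0,Y_3\rangle$ has variance $O(1/T)$.

There are $O(\ell)$ classes, so it suffices to prove $\mathbb E(\hat v_S-v_S)^2\lesssim\ell^3\Phi$ for each of them, where $v_S=\sum_{j\in S}p_j\bar M_{jj}$. Since $q\le p_k$,
$$\min\{k^2q^2,\ q(n+\sqrt{nk^3})/T\}\le\Phi.$$
If step 1 of the algorithm sets $\hat v_S=0$, the claim follows from $|v_S|\le2kq$. Otherwise the second term attains the minimum, and
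$$b:=\frac n{Tq}\le\sqrt{nk}\le n.\tag{11}$$

*Step 1: a bound without a spectral gap.* Let $G$ be the symmetric matrix in step 3 of the algorithm, and put
$$\Delta=\tfrac12\|(\bar Z_1+\bar Z_2)V\|_{\rm op}^2+\|\bar Z_2\bar Z_1^\top\|_{\rm op}.$$
Since $\bar M=\bar MVV^\top$, every unit vector $x$ satisfies
$$\big|x^\top Gx-\|\bar M^\top x\|_2^2\big|\le\|(\bar Z_1+\bar Z_2)V\|_{\rm op}\|\bar M^\top x\|_2+\|\bar Z_2\bar Z_1^\top\|_{\rm op}\le\tfrac12\|\bar M^\top x\|_2^2+\Delta.$$

Suppose $k>r$. The kernel of $\bar M^\top$ has codimension at most $r$, so $\lambda_{r+1}(G)\le\Delta$. For a unit vector $x$ with $Px=0$, we get $\frac12\|\bar M^\top x\|_2^2-\Delta\le x^\top Gx\le\Delta$. As $\bar M$ has rank at most $r$,
$$\|(I-P)\bar M\|_F^2\le4r\Delta.\tag{12}$$
If $k\le r$, then $P=I$ and (12) is trivial.

*Step 2: concentration.* We can write $\bar Y_h=\sum_tc_te_{\pi(i_t)}e_{j_t}^\top$. Here $c_t=y_t\rho_{i_t}/(N\omega_{i_tj_t}p_{\pi(i_t)})$ if $\pi(i_t)\in S$, and the summand is zero otherwise. Homogeneity gives $|c_t|\lesssim b|y_t|$, so $\mathbb E\max_tc_t^2\lesssim b^2\ell$. It also gives
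$$\sum_t\mathbb E\big[c_t^2\mathbf 1\{\pi(i_t)=j,\ j_t=j'\}\big]\lesssim b\quad\text{for all }(j,j')\in S\times[n].$$
In particular, (2) holds for $\bar Z_h$ with $O(b)$ in place of $s^2$. Hence $\mathbb E\|\bar Z_hV\|_F^2\lesssim bk$.

We now apply (10) three times, simplifying with (11).

First, take $X_t=c_te_{\pi(i_t)}e_{j_t}^\top$. Then $\nu\lesssim bn$, so $\mathbb E\|\bar Z_1\|_{\rm op}\lesssim\ell^{3/2}\sqrt{bn}$.

Second, take $X_t=c_t(e_{\pi(i_t)}\otimes e_{j_t})e_{j_t}^\top$. The centered sum has orthogonal columns of norms $\|\bar Z_1e_j\|_2$, and $\nu\lesssim bk$. So $\mathbb E\max_j\|\bar Z_1e_j\|_2\lesssim\ell^{3/2}\sqrt{nk}$.

Third, condition on batch 1 and take $X_t=c_te_{\pi(i_t)}(\bar Z_1e_{j_t})^\top$ over batch 2. The centered sum is $\bar Z_2\bar Z_1^\top$, and $\nu\lesssim b\|\bar Z_1\|_F^2+bk\|\bar Z_1\|_{\rm op}^2\le2bk\|\bar Z_1\|_{\rm op}^2$. Therefore
$$\mathbb E\|\bar Z_2\bar Z_1^\top\|_{\rm op}\lesssim\sqrt{\ell bk}\ \mathbb E\|\bar Z_1\|_{\rm op}+\ell^{3/2}b\ \mathbb E\max_j\|\bar Z_1e_j\|_2\lesssim\ell^3b\sqrt{nk}.$$
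Altogether, $\mathbb E\Delta\lesssim\ell^3b\sqrt{nk}$.

*Step 3: bias and variance.* Let $W_S=\sum_{j\in S}p_je_je_j^\top\in\mathbb R^{S\times n}$. Then
$$\hat v_S-v_S=\langle PW_S,\bar Z_3\rangle-\langle W_SV,(I-P)\bar MV\rangle.$$
We have $\|PW_S\|_F^2\le4rq^2$, and (1) gives $\|W_SV\|_F^2\lesssim q^2k/n$. Since $P$ is independent of batch 3, (12) yields
$$\mathbb E(\hat v_S-v_S)^2\lesssim bq^2+\frac{q^2k}n\,\ell^3b\sqrt{nk}\le\ell^3\,\frac{q(n+\sqrt{nk^3})}T\le\ell^3\Phi.\qquad∎$$

## Appendix E. Proof of Theorem 6.4

### E.1 Reduction to rank one and uniform logging

Put $T'=\lceil100T/\eta\rceil$. In the *rank-one experiment*, we observe $T'$ i.i.d. uniform pairs $(i_t,j_t)$ together with $z_t=u_{i_t}w_{j_t}+2\xi_t$, where $\xi_t\sim\mathcal N(0,\sigma^2)$. We consider priors on $(u,w)\in\{\pm1\}^m\times[-1,1]^n$ under which $\|w\|_2^2\ge n/4$. Write $f=u^\top Ww$.

**Lemma E.1.** *Suppose two such priors give data laws $\mathbb P_\pm$ at total variation distance at most $1/4$, and that $\mathbb E_+f-\mathbb E_-f\ge2h>0$. If $\operatorname{Var}_\pm f\le h^2/400$, then $\varepsilon^\star(\pi,T)\ge h/4$.*

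*Proof.* Draw independent uniform sign vectors $x_l\in\{\pm1\}^m$ and $x'_l\in\{\pm1\}^n$. Put
$$M_0=\frac1{2r}\sum_{l=1}^{r-1}x_lx_l'^\top,\qquad M=M_0+\tfrac12uw^\top.$$
Then $\|M\|_{\max}\le1$. Normalize the families $(x_1,\dots,x_{r-1},u)$ and $(x'_1,\dots,x'_{r-1},w)$. Each Gram matrix has expected squared Frobenius distance at most $r^2/(m\wedge n)$ from $I$. With probability at least $0.99$, both distances are at most $1/2$. In that case $\sigma_r(M)\ge\sqrt{mn}/(8r)$, so $M\in\mathcal M$.

Accept sample $t$ with probability $\eta mn\,\omega_{i_tj_t}$, and give it the reward $(M_0)_{i_tj_t}+z_t/2$. This simulates a log for $M$ under $\omega$. The expected number of trials needed for $T$ acceptances is $T/\eta$, so $T'$ trials suffice with probability at least $0.99$.

Now $v^\pi=\langle W,M_0\rangle+f/2$, and $|f-\mathbb E_\pm f|\le h/2$ with probability at least $0.99$. An estimator with accuracy below $h/4$ and confidence $3/4$ would thus identify the prior with error at most $0.28$ under each hypothesis. This is impossible, since the two error probabilities sum to at least $3/4$. ∎

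As a first application, take $u=\mathbf 1$ and $w=\frac34\mathbf 1\pm c_0d$, where $\|d\|_\infty\le1$ and $c_0$ is a small constant. Then $f$ is deterministic, and the KL divergence is $O(c_0^2T\|d\|_2^2/n)$. By Pinsker's inequality,
$$\varepsilon^\star\gtrsim\langle p,d\rangle\quad\text{whenever }\|d\|_\infty\le1\text{ and }\|d\|_2^2\le n/T.\tag{13}$$

The choice $d=T^{-1/2}\mathbf 1$ gives $\varepsilon^\star\gtrsim T^{-1/2}$. If $\pi$ is deterministic and $T\le n$, we may also take $d_j=m^{-1/2}$ on the at most $m$ arms it uses, and $d_j=0$ elsewhere. This gives $\varepsilon^\star\gtrsim m^{-1/2}$. We deduce the following.

**(★)** *Suppose that $T\le m$, or that $T\le n$ and $\pi$ is deterministic. Then the variance condition of Lemma E.1 may be replaced by $\operatorname{Var}_\pm f\lesssim1/m$, with the conclusion $\varepsilon^\star\gtrsim h$.*

Indeed, either the original condition holds, or $h\lesssim m^{-1/2}\lesssim\varepsilon^\star$.

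### E.2 Proof of part (i)

Let $\theta$ attain the maximum defining $\Gamma$ if $T\le m$, and let $\theta=\mathbf 1$ otherwise. Put $g=W^\top\theta$ and $\beta=\tau+\|\theta\|_2^2/m$. By (5), $\|g\|_2^2/\beta\ge\Gamma/2$ in both cases.

Let $S$ index the $\lceil n/2\rceil$ largest coordinates of $g$, and let $g_S$ be $g$ with the other coordinates set to zero. Define
$$d=c_0\sqrt{\frac n{T\beta}}\ \frac{g_S}{\|g_S\|_2}.$$
Since $T\tau\ge n$, we have $\|d\|_2\le c_0$. Under both priors, the $u_i$ are independent signs with means $\theta_i$, and we set $w=\mathbf 1_{S^c}\pm d$.

The half-separation is $h=\langle g,d\rangle$, and $h^2\gtrsim c_0^2n\Gamma/T$. The variance of $f$ is at most $\sum_i\rho_i^2\lesssim1/m$, and it is zero when $T>m$. It remains to bound the divergence.

Given the sampled pairs, observations in different rows are independent. By convexity, row $i$ contributes at most $O(\sum_{t:i_t=i}d_{j_t}^2)$ to the KL divergence.

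A row sampled exactly once, at an arm $j\in S$, contributes less. With $G_\pm=\mathcal N(\pm d_j,4\sigma^2)$, its observation has laws
$$\tfrac{1+\theta_i}2G_++\tfrac{1-\theta_i}2G_-\qquad\text{and}\qquad\tfrac{1-\theta_i}2G_++\tfrac{1+\theta_i}2G_-.$$
Their difference is $\theta_i(G_+-G_-)$, and the second law dominates $G_-/2$. Their KL divergence is therefore at most $2\theta_i^2\chi^2(G_+\|G_-)\lesssim\theta_i^2d_j^2$.

A given sample shares its row with another sample with probability $O(\tau)$. The arms are uniform and independent of the contexts, so
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim\frac{T\|d\|_2^2}n\Big(\frac{\|\theta\|_2^2}m+\tau\Big)=c_0^2.$$
For $c_0$ small, Pinsker's inequality, Lemma E.1 and (★) prove (i). ∎

### E.3 Proof of part (ii)

Taking $d=\mathbf 1_{[k_0]}$ in (13) gives $\varepsilon^\star\gtrsim\sum_{j\le k_0}p_j$. Put $\gamma^2=\sum_{j>k_0}p_j^2$, which we may assume is positive.

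If $\sqrt{n/T}\,p_{k_0+1}\le\gamma$, take $d_j=\sqrt{n/T}\,p_j\mathbf 1\{j>k_0\}/\gamma$ in (13). This gives $\varepsilon^\star\gtrsim\sqrt{n/T}\,\gamma$.

Otherwise $n/T>1$, so $k_0\ge1$ and
$$\sqrt{n/T}\,\gamma\le(n/T)\,p_{k_0+1}\le2k_0p_{k_0+1}\le2\sum_{j\le k_0}p_j.$$
In both cases $(\varepsilon^\star)^2\gtrsim\Psi$. ∎

### E.4 Proof of part (iii)

Choose $c$ so that $T'\le\sqrt{mn}/8$. Then $T\le m\vee n$, so (★) applies. We already know that $(\varepsilon^\star)^2\gtrsim1/T$.

Fix $k$ with $q:=p_k>0$, and note that $q\ge\eta/m$. Let $S=\{1,\dots,\lceil k/2\rceil\}$. Each arm of $S$ is assigned to at least $m_0=\lceil\eta mq\rceil\asymp mq$ contexts. Select exactly $m_0$ contexts for each such arm, and let $I$ be the set of selected contexts. Then $\rho(I)\asymp|I|/m\asymp kq$.

We give one construction for each of the terms $nq/T$ and $q\sqrt{nk^3}/T$. In both, $\theta\in(0,1]$ is a scalar, $\mathbb E_\pm f=\pm\theta\rho(I)$, and $\operatorname{Var}_\pm f\le\sum_i\rho_i^2\lesssim1/m$. By (★), we obtain $\varepsilon^\star\gtrsim kq\theta$ as soon as the data laws are within total variation $1/4$.

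*Step 1: the term $nq/T$.* We may assume $q\ge1/n$, since otherwise $nq/T\le1/T$. Set $u_i=1$ on $I$, and set $w_j=\pm\theta$ on $S$ according to the hypothesis. All other coordinates of $u$ and $w$ are independent fair signs. Given $w$, the variable $f$ is a sum of independent terms with total mean $\pm\theta\rho(I)$, which gives the stated moments.

We bound the divergence by an elementary information-percolation argument; see Abbe and Boix-Adserà (2020) for the general principle. Condition on all sampled pairs. First reveal the observations with $j_t\notin S$, whose joint law is the same under both priors. Then reveal the others one at a time. Under either prior, each of these has a conditional law that is a mixture of $\mathcal N(\theta,4\sigma^2)$ and $\mathcal N(-\theta,4\sigma^2)$. By convexity, it contributes $O(\theta^2)$ to the KL divergence.

Consider the bipartite graph whose edges are the sampled pairs other than the $t$-th. Suppose the component of $i_t$ avoids $I\cup S$. Flipping the signs of all $u_i$ and $w_j$ in this component preserves both priors and the means of all other observations. So $u_{i_t}$ is conditionally a fair sign under both priors, and observation $t$ contributes zero.

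A given path with $e$ edges is present with probability at most $(T'/mn)^e$. Summing over even paths from $i_t$ to $I$ and odd paths from $i_t$ to $S$, the component meets $I\cup S$ with probability at most
$$\sum_{l\ge0}\Big(\frac{T'^2}{mn}\Big)^l\Big(\frac{|I|}m+\frac{|S|\,T'}{mn}\Big)\lesssim kq.$$
Here we used $T'/(mn)\le1/(m\wedge n)\lesssim q$. This event is independent of $j_t$, so
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\lesssim T\cdot\frac kn\cdot kq\cdot\theta^2.$$
Choosing $\theta^2=1\wedge c_0n/(Tk^2q)$ gives
$$(\varepsilon^\star)^2\gtrsim\min\{k^2q^2,\ nq/T\}.\tag{14}$$

*Step 2: the term $q\sqrt{nk^3}/T$.* Let $w$ be a uniform sign vector and set $u_i=\zeta_iw_{\pi(i)}$. The signs $\zeta_i$ are independent of each other and of $w$. They have mean $\pm\theta$ on $I$, according to the hypothesis, and mean zero elsewhere. Then $f=\sum_i\rho_i\zeta_i$ has the stated moments.

By data processing, it suffices to bound the total variation for the noiseless observations $z_t=u_{i_t}w_{j_t}$. Let $\mathbb P_0$ be the law under which the $z_t$ are independent fair signs, independent of the pairs. Given $(u,w)$, the likelihood ratio is $\prod_t(1+z_tu_{i_t}w_{j_t})$. With $(u',w')$ an independent copy from the same prior and $\lambda=T'/(mn)$,
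$$1+\chi^2(\mathbb P_\pm\|\mathbb P_0)=\mathbb E\Big(1+\frac{\langle u,u'\rangle\langle w,w'\rangle}{mn}\Big)^{T'}\le\mathbb E\exp\big(\lambda\langle u,u'\rangle\langle w,w'\rangle\big).$$

Put $X=\langle w,w'\rangle$ and $X_S=\sum_{j\in S}w_jw'_j$. Given $w$ and $w'$, the variable $\langle u,u'\rangle$ is a sum of $m$ independent signs with total mean $m_0\theta^2X_S$. By Hoeffding's lemma, the last expectation is at most
$$\mathbb E\exp\Big(\lambda m_0\theta^2X_SX+\frac{\lambda^2mX^2}2\Big)\le\mathbb E\exp\Big(\frac\alpha2\Big[\frac{X_S^2}{|S|}+\frac{X^2}n\Big]\Big),$$
where $\alpha=\lambda m_0\theta^2\sqrt{|S|n}+T'^2/(mn)$.

A normalized Rademacher sum $Y$ satisfies $\mathbb Ee^{\alpha Y^2}\le(1-2\alpha)^{-1/2}$ for $\alpha<1/2$. By Cauchy–Schwarz, the displayed expectation obeys the same bound.

The first term of $\alpha$ is $O(Tq\theta^2\sqrt{k/n})$, and the second is at most $1/64$. Choosing $\theta^2=1\wedge c_0\sqrt{n/k}/(Tq)$ makes $\alpha\le1/32$. Then $\chi^2\le1/16$, so each of $\mathbb P_\pm$ is within total variation $1/8$ of $\mathbb P_0$. Hence
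$$(\varepsilon^\star)^2\gtrsim\min\{k^2q^2,\ q\sqrt{nk^3}/T\}.\tag{15}$$

Finally, $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative $x,y,z$. Combining (14) and (15) and maximizing over $k$ gives $(\varepsilon^\star)^2\gtrsim\Phi$. ∎
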